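\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\NN}{\mathsf{N}}
\newcommand{\DD}{\mathsf{D}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Tr}{\operatorname{Tr}}
\title{A Gauss Law for the Left Eigenvalues\\ of Quaternion Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\section*{Abstract}

The left eigenvalues of a quaternion matrix $X$ are the quaternions $q$ at which the resolvent $(q-X)^{-1}$ does not exist. We prove an inversion formula that recovers their distribution from the regularized resolvent. The resolvent defines a Riemannian metric $g$, and in the bulk the left eigenvalues are distributed, with high probability, as $N^2/2\pi^2$ times its volume. This holds for any bounded deterministic matrix plus a random matrix whose pairs of transposed entries are independent, are of size $N^{-1/2}$, and have suitably smooth densities with all moments. The entries need not be Gaussian or identically distributed, and no invariance is assumed. The law depends only on means and covariances, and the error is a negative power of $N$. For isotropic noise we compute $g$ from one scalar equation. Within this class of ensembles we obtain quaternion analogues of the circular law and, in the bulk, of the elliptic law, as well as a bulk law for noisy matrices $H+iH'$ with $H,H'$ real symmetric.

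\medskip\noindent
Keywords: non-hermitian random matrices, quaternion Green's function, left eigenvalues, universality.

\section{Introduction}

Spectra of large random matrices are usually found in two stages. One computes a regularized resolvent, and then applies an inversion formula that is the same for all models. For real spectra this is the Stieltjes formula. For complex spectra it is the Gauss law of planar electrostatics.

Jarosz and Nowak \cite{JN} treated the spectral parameter and the regulator as a single quaternion, and studied the resolvent on the whole four-dimensional quaternion space. They considered complex matrices and left quaternion ensembles aside. For a quaternion matrix the singularities of this resolvent move out of the complex plane and spread over four dimensions. They are the \emph{left eigenvalues}, and neither inversion formula applies to them.

In this paper we prove the inversion formula for this third case. In the bulk, and for ensembles with smooth entry densities, the number of left eigenvalues per unit volume is asymptotically
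\[
\frac{N^2}{2\pi^2}\sqrt{\det g},\qquad
g_{\mu\nu}=\frac1N\,\E\re\Tr\Big[\bar e_\mu\,\frac{\eta}{MM^*+\eta^2}\,e_\nu\,\frac{\eta}{M^*M+\eta^2}\Big].
\]
Here $M=X-q$, the $e_\mu$ are $1,i,j,k$, and $\eta$ is a small negative power of $N$. The formula describes a single large matrix, and not only the ensemble average. It implies that the bulk left spectrum is universal.

Section 2 recalls the complex case and earlier work. Section 3 states the Gauss law and an algorithm for the metric. Section 4 proves the law for a fixed matrix plus Gaussian noise, and Section 5 passes to general entries. Section 6 works out three examples, and Section 7 is a summary. The longer calculations are in the appendices.

\section{Complex and Quaternion Spectra}

For a complex matrix $X$ put $M=X-z$. The normalized eigenvalue distribution is the weak limit as $\eta\to0$ of
\begin{equation}\label{cgauss}
\frac1{\pi N}\partial_z\partial_{\bar z}\log\det(M^*M+\eta^2)
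=\frac1{\pi N}\Tr\frac{\eta}{MM^*+\eta^2}\,\frac{\eta}{M^*M+\eta^2}.
\end{equation}
This identity underlies the Brown measure \cite{Brown} and the Green's function methods of \cite{JNPZ,FZ,JN}. Exchanging the limits in $\eta$ and $N$ is the main difficulty in the circular law \cite{Bai,TV} and in \'Sniady's regularization theorem \cite{Sniady}.

A quaternion matrix has right eigenvalues, $Xx=xq$, which reduce to the eigenvalues of its complex $2N\times2N$ form. Left eigenvalues, $Xx=qx$, behave differently. They are not similarity invariants, and their number is not determined by $N$. Wood \cite{Wood} proved by a topological argument that one always exists; see also \cite{Zhang,MP}. Huang and So \cite{HS} solved the case $N=2$, and Sebek \cite{Sebek} reports numerical examples with more than $N$ isolated left eigenvalues. The derivation of (\ref{cgauss}) breaks down here. The determinant does not factor over the left eigenvalues, and the logarithm is not the Newton potential in $\RR^4$.

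The nearest relative of our problem is the counting of real eigenvalues of real matrices. Their number is of order $\sqrt N$ in the Gaussian case \cite{EKS}. Tarnowski \cite{Tarn} argued that their density is in general proportional to the square root of (\ref{cgauss}).

Several of our tools come from earlier work. The use of the Kac--Rice formula follows \cite{EKS,Fy}. Combining spherical integrals with a duality for determinants follows Maltsev and Osman \cite{MO}; for such dualities see \cite{FR,LZ}. Cipolloni, Erd\H os and Schr\"oder \cite{CES} used almost orthogonality of singular vectors to decorrelate different spectral parameters. We combine that idea with noise stability in the sense of \cite{BKS}, in place of Dyson Brownian motion. The reverse heat flow is taken from \cite{EPRSY}.

\section{Quaternion Green's Functions and the Gauss Law}

\subsection{Notation}

We identify $\HH$ with $\RR^4$ through $e_0,\dots,e_3=1,i,j,k$. Scalars multiply vectors on the right, and a quaternion used as a matrix means $q1_N$. We write $\av{C}=N^{-1}\re\Tr C$, which is cyclic. The operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$. The determinant of a hermitian quaternion matrix is the product of its real eigenvalues. For a unit vector $x$ let $P_x=1-xx^*$.

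The Ginibre matrix $G$ has $4N^2$ independent centred Gaussian real components of variance $1/4N$. We use the standard bound $\mathbb P(\|G\|>3)\le Ce^{-cN}$.

A parameter $\Lambda\ge2$ controls all constants. We write $x\lesssim y$ or $x=O(y)$ if $|x|\le\Lambda^Cy$ with an absolute constant $C$. A hypothesis such as $N\ge\Lambda^C$ refers to a sufficiently large absolute constant. A function $f\in C^1(\HH)$ is \emph{admissible} if $|f|,|\nabla f|\le\Lambda$ and its support lies in $|q|\le\Lambda$. Our object of study is
\[
Z(f)=\frac1{N^2}\sum_{q:\ X-q\text{ singular}}f(q).
\]

We call $W=(w_{ij}/\sqrt N)$ a \emph{smooth ensemble} if the vectors $w_{ii}\in\RR^4$ and $(w_{ij},w_{ji})\in\RR^8$, $i<j$, are independent and centred, and each has a smooth density $p$ with
\begin{equation}\label{smooth}
\int|x|^kp(x)\,dx\le C_k,\qquad |\nabla^kp(x)|\le C_k(1+|x|)^{C_k}p(x)\qquad(k\ge1).
\end{equation}
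The densities may depend on $i,j,N$, but the constants may not. Throughout, $A$ is a deterministic quaternion matrix and
\begin{equation}\label{standing}
\|A\|\le\Lambda,\qquad \Lambda^{-1}\le t\le1,\qquad |q|\le\Lambda .
\end{equation}

\subsection{The Gauss Law}

For $M=M_q=X-q$ and $0<\eta\le1$ put
\[
\GG=\begin{pmatrix}\eta&M\\-M^*&\eta\end{pmatrix}^{-1}.
\]
Its diagonal blocks are $\GG_{11}=\eta(MM^*+\eta^2)^{-1}$ and $\GG_{22}=\eta(M^*M+\eta^2)^{-1}$. Define
\begin{equation}\label{vg}
v(q,\eta)=\av{\GG_{11}}=\av{\GG_{22}},\qquad
g_{\mu\nu}(q,\eta)=\av{\bar e_\mu\GG_{11}e_\nu\GG_{22}} .
\end{equation}
The real $4\times4$ matrix $g$ is symmetric and positive semidefinite. The number $v$ plays the part of the off-diagonal entry of the Green's function of \cite{JN}. The region where it is not small is the \emph{bulk}.

\begin{theorem}[Gauss law]\label{main}
There are absolute constants $a_0,c>0$ with the following property. Fix $0<a\le a_0$, and put $\eta=N^{-a}$ and $\Lambda=\eta^{-c}$. Let $X=A+\sqrt t\,W$, where $W$ is a smooth ensemble and $A,t$ satisfy (\ref{standing}). The left spectrum of $X$ is almost surely finite. If $f$ is admissible and $\E v(q,\eta)\ge1/\Lambda$ on its support, then
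\begin{equation}\label{law}
\Big|Z(f)-\frac1{2\pi^2}\int_\HH f(q)\sqrt{\det\E g(q,\eta)}\;dq\Big|\le\frac1\Lambda
\end{equation}
with probability at least $1-1/\Lambda$, for $N$ large enough in terms of $a$ and the $C_k$.
\end{theorem}

For complex $X$ and $q$, the block of $g$ with $\mu,\nu\in\{0,1\}$ is a multiple of the identity. The right side of (\ref{cgauss}) is $1/\pi$ times the square root of its determinant. Thus the complex and the quaternion Gauss laws both count eigenvalues by the volume of $g$.

The next lemma shows that the integral in (\ref{law}) asymptotically depends on $W$ only through its covariances.

\begin{lemma}\label{conc}
Let $X=A+\sqrt t\,W$, where the vectors $w_{ii}$ and $(w_{ij},w_{ji})$ are independent and centred. Then $v$ and $g_{\mu\nu}$ have variance at most $C\eta^{-4}/N$. For two such ensembles with the same covariances and with third absolute moments at most $C_3$, the means differ by at most $CC_3\eta^{-5}N^{-1/2}$.
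\end{lemma}

\begin{proof}
We have $\|\GG\|\le1/\eta$. Resampling all entries with $\max(i,j)=m$ changes $\GG$ by a matrix of bounded rank, so it changes $v$ and $g$ by at most $C\eta^{-2}/N$. The Efron--Stein inequality gives the first claim. The third derivatives of $v$ and $g$ in the entries of $X$ are at most $C\eta^{-5}/N$. Replacing the independent vectors one at a time, with a Taylor expansion to second order, gives the second.
\end{proof}

\subsection{The Algorithm for Isotropic Noise}

When $W$ has the covariances of $G$, the metric can be found from $A$ alone.
\begin{enumerate}
\item Put $B=A-q$ and solve
\begin{equation}\label{seq}
t\av{(B^*B+s)^{-1}}=1
\end{equation}
for $s=s(q)\in(0,t]$. If there is no solution, put $s(q)=0$.
\item If $s>0$, put $R=(B^*B+s)^{-1}$ and $\tilde R=(BB^*+s)^{-1}$, and form
\begin{equation}\label{metric}
g^{A,t}_{\mu\nu}(q)=s\av{\bar e_\mu\tilde Re_\nu R}
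+\frac{\av{\bar e_\mu BR^2}\av{\bar e_\nu BR^2}}{\av{R^2}} .
\end{equation}
\item The density is $\rho^{A,t}=(2\pi^2)^{-1}\sqrt{\det g^{A,t}}$.
\end{enumerate}
If $s\gtrsim1$, the eigenvalues of $R$, $\tilde R$ and $g^{A,t}$ lie between $\Lambda^{-C}$ and $\Lambda^C$.

\begin{theorem}\label{alg}
Let $\Lambda=N^b$, where $b>0$ is fixed and smaller than an absolute constant. Let $X=A+\sqrt t\,W$, where $W$ is a smooth ensemble with the covariances of $G$ and $A,t$ satisfy (\ref{standing}). If $f$ is admissible and $s\ge1/\Lambda$ on its support, then for large $N$ we have $|Z(f)-\int f\rho^{A,t}|\le1/\Lambda$ with probability at least $1-1/\Lambda$.
\end{theorem}

The two metrics are linked by the addition law for a Gaussian summand, which is proved in Appendix~\ref{appD}.

\begin{lemma}\label{add}
Let $X=A+\sqrt t\,G$, $\eta\le\Lambda^{-C}$ and $N\ge\eta^{-C}$. If $s(q)\ge1/\Lambda$ or $\E v(q,\eta)\ge1/\Lambda$, then
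\[
s(q)\gtrsim1,\qquad \E v=\sqrt s/t+O(\eta),\qquad \E g=g^{A,t}+O(\eta).
\]
\end{lemma}

\section{Left Eigenvalues of a Fixed Matrix with Gaussian Noise}

In this section $X=A+\sqrt t\,G$.

\begin{theorem}\label{gauss}
Assume (\ref{standing}) and $N\ge\Lambda^C$. If $f$ is admissible and $s\ge1/\Lambda$ on its support, then $\E|Z(f)-\int f\rho^{A,t}|\le1/\Lambda$.
\end{theorem}

The proof has four steps.
\begin{enumerate}
\item We compute the mean density for an arbitrary $A$.
\item We write the number of left eigenvalues as a flux, and so approximate $Z(f)$ by a weakly differentiable function of $G$.
\item We show that this function hardly changes when a small part of the noise is resampled.
\item We average over that small part, using the first step.
\end{enumerate}

\subsection{The Mean Density}

Let $\sigma$ be the smallest singular value of $M$. The matrices for which it is multiple form a closed semialgebraic set $\mathcal D$ of codimension at least five. Indeed, merging two positive singular values removes one parameter and the four dimensions of $Sp(2)/Sp(1)^2$, while corank two has codimension $16$. Since $\dim\HH=4$, almost surely $M_q\notin\mathcal D$ for all $q$.

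Outside $\mathcal D$ write
\[
M=l\zeta r^*+M',\qquad |l|=|r|=1,\quad|\zeta|=\sigma,\quad M':r^\perp\to l^\perp .
\]
Let $K$ be the inverse of $M'$, extended by $Kl=0$, and put $\gamma=1-\sigma^2\|K\|^2>0$. Let $d[l]$ be surface measure on the unit sphere of $\HH^N$, divided by $2\pi^2$. In these coordinates Lebesgue measure is
\begin{equation}\label{jac}
dM=\det(M'^*M'-\sigma^2)^4\,d\zeta\,dM'\,d[l]\,d[r].
\end{equation}
To see this, take $\zeta=\sigma$ and $M'=\mathrm{diag}(\sigma_j)$. Variations $x\perp l$ and $y\perp r$ produce the off-diagonal entries $\sigma x_j-\sigma_jy_j$ and $\sigma\bar y_j-\sigma_j\bar x_j$. The real Jacobian of this map is $(\sigma_j^2-\sigma^2)^4$.

Let $p_q$ be the Gaussian density of $M_q$. On the manifold $\Sigma=\{\zeta=0\}$ of matrices of corank one, define
\[
d\nu_q=p_q(M')\det(M'^*M')^4\,dM'\,d[l]\,d[r].
\]
Let $J$ be the real linear map $h\mapsto l^*hr$ of $\HH$, and put $D=N^2\det J$. The number $D$ does not depend on the phases of $l$ and $r$. The map $(M,q)\mapsto M+q$ on $\Sigma\times\HH$ has Jacobian $|\det J|$. By Sard's theorem, for almost every $X$ all left eigenvalues have $D\neq0$. They are then isolated, and hence finite in number. The area formula gives, for $F\ge0$,
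\begin{equation}\label{KR}
\E\sum_{q:\ M_q\text{ singular}}F(q,D)=\int dq\int F(q,D)\,|\det J|\,d\nu_q .
\end{equation}
In particular $\E Z(f)=\int f\rho$, where $\rho(q)=N^{-4}\int|D|\,d\nu_q$.

We will need the quantities
\begin{gather*}
U_0=1+\sqrt N\|J\|,\qquad U_1=\max_{\mu,\nu}|l^*e_\mu Ke_\nu r|,\\
U_2=N^{-1/2}\max_\mu\big(|Ke_\mu r|+|K^*\bar e_\mu l|\big).
\end{gather*}

\begin{lemma}\label{wegner}
For every $A$ and $q$, without any norm restriction, $\rho(q)\le(2/\pi t)^2$.
\end{lemma}

\begin{lemma}\label{mean}
If $s(q)\ge1/\Lambda$ and $N\ge\Lambda^C$, then $\rho(q)=\rho^{A,t}(q)+O(N^{-1/2})$, and $\nu_q$ has mass $O(N^4)$. Under the normalized measure $\nu_q$, each fixed moment of $U_0$ and the eighth moments of $U_1$ and $U_2$ are $O(1)$.
\end{lemma}

The proofs are in Appendices~\ref{appA} and~\ref{appB}. Note also that $p_q(M)\le p_q(M')e^{4N\sigma\|B\|/t}$. For $\epsilon\le\Lambda^{-C}$ and $F\ge0$, formula (\ref{jac}) therefore gives
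\begin{equation}\label{tube}
\E\big[F(M_q)1_{\sigma\le\epsilon/N}\big]\le2\int_{|\zeta|\le\epsilon/N}d\zeta\int F(l\zeta r^*+M')\,\gamma^41_{\gamma>0}\,d\nu_q .
\end{equation}

\subsection{The Number of Eigenvalues as a Flux}

Where $\sigma>0$, choose $l,r$ locally smooth with $Mr=l\sigma$ and $M^*l=r\sigma$. They are determined up to a common unit quaternion. For a variation $dM=E$ put $dl^\perp=P_l\,dl$ and $dr^\perp=P_r\,dr$. Differentiating the two equations gives
\begin{equation}\label{pert}
\begin{gathered}
l^*Er=d\sigma+\sigma\alpha,\qquad \alpha=l^*dl-r^*dr\in\im\HH,\\
dr^\perp=-KEr+\sigma K\,dl^\perp,\qquad dl^\perp=-K^*E^*l+\sigma K^*dr^\perp .
\end{gathered}
\end{equation}
Consequently
\begin{equation}\label{pertb}
|dl^\perp|,\ |dr^\perp|\le\gamma^{-1}\big(|KEr|+|K^*E^*l|\big).
\end{equation}

Now fix $X$ and vary $q$, so that $E=-dq$. Consider the three-form
\[
\Omega=\frac1{2\pi^2}\,\alpha^1\wedge\alpha^2\wedge\alpha^3,
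\]
where $\alpha=\sum_\mu\alpha^\mu e_\mu$. A common change of phase rotates $\alpha$, so $\Omega$ is well defined off the left spectrum. By (\ref{pert}),
\begin{equation}\label{om}
d\sigma\wedge\Omega=\frac{\det J}{2\pi^2\sigma^3}\,dq,\qquad|\Omega|\le CU_0^3N^{-3/2}\sigma^{-3}.
\end{equation}

Each left eigenvalue is a point source of $\Omega$ with charge $\operatorname{sgn}D$. Indeed, near it there are smooth unit vectors $l_0,r_0$ spanning the two singular lines, and $\zeta=l_0^*Mr_0$ is a local coordinate with differential $-J$. Take $r=r_0$ and $l=l_0u$, where $u=\zeta/|\zeta|$. Then $\alpha-\bar u\,du$ is bounded, so the flux through shrinking spheres tends to the degree of $u$.

Next we bound the derivatives. At a given point we may choose the common phase so that $l^*dl+r^*dr=0$. There $d\alpha=dl^{\perp*}\wedge dl^\perp-dr^{\perp*}\wedge dr^\perp$. Also, only $dl^\perp$ and $dr^\perp$ contribute to $dD$. Hence (\ref{pert}) and (\ref{pertb}) give
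\begin{equation}\label{dom}
|d\Omega|\le\frac{CU_0^2U_2^2}{\gamma^2\sigma^2},\qquad
|dD|\le C\sqrt N\,U_0^3\Big(U_1+\frac{N\sigma U_2^2}{\gamma}\Big).
\end{equation}

Fix a smooth function $\psi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Put
\[
\chi=\frac D{\sqrt{D^2+\epsilon}},\qquad
F_q=-\frac{\psi'(N\sigma/\epsilon)}{2\pi^2\epsilon\,(N\sigma)^3}\,D\chi,\qquad
F=\int f(q)F_q\,dq .
\]
Stokes' theorem for $f\chi\psi(N\sigma/\epsilon)\Omega$, together with (\ref{om}), yields
\[
\sum_{q:\ M_q\text{ singular}}f|\chi|=N^2F-\int\psi(N\sigma/\epsilon)\,d(f\chi\Omega).
\]
By (\ref{om}) and (\ref{dom}), on $\sigma\le\epsilon/N$ we have
\[
|d(f\chi\Omega)|\lesssim U_0^6(1+U_1+U_2^2)\,\gamma^{-2}\big(\epsilon^{-1/2}N^{-1}\sigma^{-3}+\sigma^{-2}\big).
\]
By (\ref{tube}) and Lemma~\ref{mean}, the last integral has expected absolute value
\[
\lesssim N^4\int_0^{\epsilon/N}\big(\epsilon^{-1/2}N^{-1}+\sigma\big)\,d\sigma\lesssim N^2\sqrt\epsilon .
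\]
Moreover $|D|(1-|\chi|)\le\sqrt\epsilon$. By (\ref{KR}), replacing $|\chi|$ by $1$ in the sum also costs $O(N^2\sqrt\epsilon)$. We have shown that
\begin{equation}\label{approx}
\E|Z(f)-F|\lesssim\sqrt\epsilon .
\end{equation}

\subsection{Stability under Resampling}

Each $F_q$ is very sensitive to $G$. However, its gradient is almost annihilated by $M_q^*$, and the approximate kernels at different points are almost orthogonal. The second fact is the following lemma, proved in Appendix~\ref{appC}.

\begin{lemma}\label{angle}
Suppose that $s(q)$, $s(\hat q)$ and $|q-\hat q|$ are at least $1/\Lambda$. Let $\Pi_q$ be the spectral projection of $M_qM_q^*$ for $[0,\delta^2]$. If $\delta\le\Lambda^{-C}$ and $N\ge\Lambda^C$, then $\|\Pi_q\Pi_{\hat q}\|\le1/\Lambda$ with probability at least $1-e^{-\sqrt N}$.
\end{lemma}

For the first fact, let $\nabla$ be the gradient in $M$. Then $\DD=\sqrt{t/4N}\,\nabla$ is the gradient in the standard Gaussian coordinates of $G$. Consider a variation $E=MV$ with $\|V\|_2=1$. We have
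\[
|d\sigma|\le\sigma,\qquad |KEr|=|P_rVr|\le1,\qquad |K^*E^*l|=\sigma|K^*V^*r|\le1 .
\]
By (\ref{pertb}),
\[
\|M^*\nabla F_q\|_2\le C\epsilon^{-4}\sqrt N\,U_0^4\,\gamma^{-1}1_{\sigma\le\epsilon/N}.
\]
The factor $\gamma^4$ in (\ref{tube}) makes the fourth moment finite. Since $\sigma\ge\epsilon/2N$ on the support of $F_q$, we obtain, for $q$ in the support of $f$,
\begin{equation}\label{grad}
\|F_q\|_{L^2}+\|M_q^*\DD F_q\|_{L^4}\lesssim\epsilon^{-4},\qquad\|\DD F_q\|_{L^4}\lesssim N\epsilon^{-5}.
\end{equation}
Here matrices carry the norm $\|\cdot\|_2$. The function $F_q$ is smooth off $\mathcal D$, and almost every coordinate line misses $\mathcal D$. So $F_q$ lies in the Gaussian Sobolev space.

Let $\NN$ be the number operator, which multiplies the $n$th Wiener chaos by $n$. For $L\ge2$ put $h(n)=(n+1+L)^{-1/2}$ and
\[
\Psi_q=h(\NN)\DD F_q .
\]
If $F^{(n)}$ are the chaos components of $F$, then
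\begin{equation}\label{chaos}
\Big\|\int f(q)\Psi_q\,dq\Big\|_{L^2}^2=\sum_n\frac n{n+L}\|F^{(n)}\|_{L^2}^2 .
\end{equation}
In the same way $\|\Psi_q\|_{L^2}\le\|F_q\|_{L^2}$. The operator $h(\NN)$ is an integral of the Ornstein--Uhlenbeck semigroup against a positive measure of mass at most one. Hence $\|\Psi_q\|_{L^4}\lesssim N\epsilon^{-5}$.

Write $G^*=\sum_mc_mx_m$ with independent standard real Gaussians $x_m$. Then $\sum c_mc_m^*=\sum c_m^*c_m=1$. Left multiplication by $G^*$ is the sum of
\[
\mathsf a^-=\sum_mc_m\partial_m\qquad\text{and}\qquad\mathsf a^+=\sum_mc_m(x_m-\partial_m).
\]
These operators map the $n$th chaos to the $(n-1)$st and $(n+1)$st. By Cauchy--Schwarz and by taking adjoints, both have norm at most $\sqrt{n+1}$ there. Since $|1-h(n\pm1)/h(n)|\le1/(n+L)$, the operators $[\mathsf a^\pm,h(\NN)]h(\NN)^{-1}$ have norm at most $L^{-1/2}$. Therefore
\[
M_q^*\Psi_q=h(\NN)M_q^*\DD F_q+\sqrt t\,[G^*,h(\NN)]\DD F_q
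\]
has $L^2$ norm $O(\epsilon^{-4}L^{-1/2})$. It follows that
\begin{equation}\label{loc}
\|(1-\Pi_q)\Psi_q\|_{L^2}\lesssim\epsilon^{-4}\delta^{-1}L^{-1/2}.
\end{equation}

Take $\epsilon=\Lambda^{-C_1}$ with $C_1$ large. Apply Lemma~\ref{angle} with $\epsilon^{-9}$ in place of $\Lambda$, choosing $\delta$ to be a power of $\epsilon$, and put $L=\epsilon^{-18}\delta^{-2}$. If $|q-\hat q|\ge\epsilon^9$, then by (\ref{loc})
\[
|(\Psi_q,\Psi_{\hat q})_{L^2}|\le\E\big[\|\Pi_q\Pi_{\hat q}\|\,\|\Psi_q\|_2\|\Psi_{\hat q}\|_2\big]+O(\epsilon)\lesssim\epsilon .
\]
On the exceptional event of Lemma~\ref{angle} we used the $L^4$ bound. The remaining pairs $(q,\hat q)$ have volume $O(\epsilon^{36})$, and their inner products are $O(\epsilon^{-8})$. So (\ref{chaos}) is $O(\epsilon)$.

Split $G=\sqrt{1-1/L}\,G_1+L^{-1/2}G_2$ into independent Ginibre matrices. Then
\[
\|F-\E[F|G_1]\|_{L^2}^2=\sum_n\big(1-(1-1/L)^n\big)\|F^{(n)}\|_{L^2}^2,
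\]
which is at most twice (\ref{chaos}). Together with (\ref{approx}) this gives
\begin{equation}\label{stable}
\E\big|Z(f)-\E[Z(f)|G_1]\big|\lesssim\sqrt\epsilon .
\end{equation}
The implied power of $\Lambda$ does not depend on $C_1$. We fix $C_1$ so that (\ref{stable}) is at most $1/2\Lambda$.

\subsection{Proof of Theorem~\ref{gauss}}

Given $G_1$, we have $X=A_1+\sqrt u\,G_2$, where $u=t/L$ and $A_1=A+\sqrt{t-u}\,G_1$. Thus $\E[Z(f)|G_1]=\int f\rho_1$, with $\rho_1$ the mean density for the pair $(A_1,u)$. Since $L$ is now a fixed power of $\Lambda$, we absorb it in the $O$ notation.

Let $\eta=\Lambda^{-C_2}$ and fix $q$ in the support of $f$. By Lemmas~\ref{conc} and~\ref{add}, outside an event of probability at most $\eta$,
\[
\|A_1\|\lesssim1,\qquad\E[v|G_1]\gtrsim1,\qquad\E[g|G_1]=g^{A,t}+O(\eta).
\]
Now apply Lemma~\ref{add} to $(A_1,u)$. It shows that the solution of (\ref{seq}) for this pair is $\gtrsim1$, and that $g^{A_1,u}=g^{A,t}+O(\eta)$. Lemma~\ref{mean} then gives $\rho_1(q)=\rho^{A,t}(q)+O(\eta)$. On the exceptional event $\rho_1\lesssim1$ by Lemma~\ref{wegner}. Hence
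\[
\E\Big|\int f\rho_1-\int f\rho^{A,t}\Big|\lesssim\eta .
\]
For large $C_2$ this is at most $1/2\Lambda$, and (\ref{stable}) completes the proof. \qed

\section{The Passage to Non-Gaussian Entries}

\begin{lemma}\label{heat}
Let $W$ be a smooth ensemble and $\theta=N^{-b}$, with $b>0$ fixed. For large $N$ there is a coupling in which $W=Y+\sqrt\theta\,G$ and $\|Y\|\le C/\theta$ with probability at least $1-1/N$. Here $Y$ is independent of $G$, and its diagonal entries and pairs of transposed entries are independent.
\end{lemma}

\begin{proof}
For each density $p$ put $\tilde p=\sum_{j<k}(-\theta\Delta/8)^jp/j!$. Differentiation in $\theta$ gives
\[
\|e^{\theta\Delta/8}\tilde p-p\|_{L^1}\le\theta^k\|\Delta^kp\|_{L^1}.
\]
The function $\tilde p$ has integral one and mean zero. By (\ref{smooth}) it is nonnegative on $|x|\le\theta^{-c_k}$ for some $c_k\in(0,1]$, once $\theta$ is small. The integral of $(1+|x|)|\tilde p|$ outside this ball is smaller than any power of $\theta$.

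Restrict $\tilde p$ to the ball, normalize it, and use it as the law of the corresponding entries of $\sqrt NY$. For $k>4/b$, the total variation distance between $W$ and $Y+\sqrt\theta\,G$ is at most $N^{-2}$. The upper and lower triangular parts of $\sqrt NY$ each have independent entries, bounded by $1/\theta$ and with negligible means. Hoeffding's inequality on a net of the sphere gives the norm bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The matrix $X$ has a density, so its left spectrum is almost surely finite by Section 4.1. Apply Lemma~\ref{heat} with $\theta=1/\Lambda$. We may replace $X$ by $A'+\sqrt{t'}\,G$, where $A'=A+\sqrt t\,Y$ and $t'=t/\Lambda$. This changes $\E v$ and $\E g$ by at most $C\eta^{-2}/N$.

The functions $v$ and $g$ are $C\eta^{-3}$-Lipschitz in $q$. Use the variance bound of Lemma~\ref{conc} on a net of mesh $\eta^4$. With probability at least $1-\eta^{-C}/N$ we get $\|A'\|\lesssim1$ and, for all $|q|\le\Lambda$,
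\[
\E[v|Y]=\E v+O(\eta),\qquad\E[g|Y]=\E g+O(\eta).
\]
For such $Y$, Lemma~\ref{add} applies to $(A',t')$ on the whole support of $f$. There the solution of (\ref{seq}) is $\gtrsim1$, and $g^{A',t'}=\E g+O(\eta)$. Now apply Theorem~\ref{gauss} conditionally on $Y$, with a large fixed power of $\Lambda$ in place of $\Lambda$, and use Markov's inequality. The argument needs $\eta\le\Lambda^{-C}$ and $N\ge\eta^{-C}$. These hold when $c$ and $a_0$ are small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{alg}]
Apply Theorem~\ref{main} with a large fixed power of $\Lambda$ in place of $\Lambda$. This is possible when $b$ is small. By Lemmas~\ref{conc} and~\ref{add}, on the support of $f$ we have $\E v=\sqrt s/t+O(\eta)$ and $\E g=g^{A,t}+O(\eta)$.
\end{proof}

\section{Examples}

All limits in this section are in probability.

\medskip\noindent
$\bullet$ \textbf{The Analogue of the Circular Law.}
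Let $X=W$ be any smooth ensemble with the covariances of $G$. Step 1 of the algorithm gives $s=1-|q|^2$ and $R=\tilde R=1$ for $|q|<1$. Step 2 gives $g_{\mu\nu}=s\delta_{\mu\nu}+q_\mu q_\nu$, whose determinant is $s^3$. Appendix~\ref{appE} shows that the edge and the exterior do not contribute. Hence, for every bounded continuous $f$,
\begin{equation}\label{ball}
Z(f)\to\frac1{2\pi^2}\int_{|q|<1}f(q)\,(1-|q|^2)^{3/2}\,dq .
\end{equation}
In particular, the number of left eigenvalues is $(\frac2{35}+o(1))N^2$ for all entry distributions in this class.

\medskip\noindent
$\bullet$ \textbf{The Analogue of the Elliptic Law.}
Fix real $\alpha,\beta$ with $\alpha^2+\beta^2=1$ and $\tau=2\alpha\beta\in(-1,1)$. Let $X$ be any smooth ensemble with the covariances of $\alpha G+\beta G^*$. For $q=q_0+\vec q$ put
\[
s_\tau(q)=1-\frac{q_0^2}{(1+\tau)^2}-|\vec q\,|^2 .
\]
For every continuous $f$ with compact support in the ellipsoid $s_\tau>0$,
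\begin{equation}\label{ell}
Z(f)\to\frac1{2\pi^2}\int f(q)\,\frac{s_\tau(q)^{3/2}}{\sqrt{(1+\tau)(1-\tau+2\tau|\vec q\,|^2)}}\,dq .
\end{equation}
The metric is computed in Appendix~\ref{appD}. In contrast with the complex elliptic law, the imaginary semi-axes do not shrink as $\tau$ grows.

\medskip\noindent
$\bullet$ \textbf{The Model $H+iH'$ with Quaternion Noise.}
In Theorem~\ref{alg} take $A=H+iH'$, with $H,H'$ real symmetric and otherwise arbitrary. Write $q=z+w$ with $z\in\mathbb C$ and $w\in j\mathbb C$. Symmetry gives $w(A-z)=(A-z)^*w$, so
\[
B^*B=(A-z)^*(A-z)+|w|^2 .
\]
Step 1 gives $s(q)=s(z)-|w|^2$ whenever this is positive. The matrices $R$ and $\tilde R=\bar R$ then depend only on $z$.

Put $a=\av{\tilde RR}$, $b=\av{R^2}$ and $y=N^{-1}\Tr(A-z)R^2\in\mathbb C$. In Step 2, the first term of (\ref{metric}) is $s(q)\,\mathrm{diag}(a,a,b,b)$. The second is $1/b$ times the tensor square of $y-bw\in\RR^4$. Taking the determinant,
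\begin{equation}\label{hih}
\rho^{A,t}(q)=\frac{b\sqrt{\pi a\,\varrho(z)}}{2\pi^2}\,\big(s(z)-|w|^2\big)^{3/2},\qquad
\pi\varrho(z)=a\,s(z)+\frac{|y|^2}b .
\end{equation}
The functions $\varrho$ and $s$ are familiar from the complex problem. The first is the Brown density of $A$ plus a free circular element of variance $t$ \cite{BCC,Zhong}. For the same sum, $-s(z)/t^2$ is the product $C(z,\bar z)$ of the off-diagonal entries of the Green's function, which \cite{JNNPZ,JN} interpret as an eigenvector correlator. So the bulk of the left spectrum meets the plane over $z$ in a disc of radius $t\sqrt{|C(z,\bar z)|}$. The borderline $C=0$ of \cite{JN} is where these discs close.

\section{Summary}

For smooth ensembles with an arbitrary bounded mean, the regularized quaternion resolvent determines the bulk left spectrum through the volume of the metric (\ref{vg}). The resulting law is universal, and it persists down to a scale that is a small negative power of $N$. Finding it for a given model is reduced to a Green's function calculation.

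The theorems do not cover discrete entries or exactly hermitian matrices. Except in (\ref{ball}), they do not describe the left spectrum outside the bulk.

\appendix

\section{Moments of Determinants and the Uniform Bound}\label{appA}

Put $\kappa=2N/t$. A centred entry of $\sqrt t\,G$ has density $(\kappa/\pi)^2e^{-\kappa|x|^2}$.

\subsection{The Duality}

Let $M$ be a square Gaussian matrix of any size, with mean $B$ and independent isotropic entries with $\E|M_{ij}-B_{ij}|^2=\theta$. Then
\begin{equation}\label{dual}
\E\det(M^*M)^k=\E\prod_{i=1}^k\det(B^*B+x_i),
\end{equation}
where $x\in\RR_+^k$ has density proportional to $|V(x)|e^{-\sum x_i/\theta}$, and $V(x)=\prod_{i<j}(x_i-x_j)$.

To prove this, let $\lambda_j$ be the eigenvalues of $B^*B$, and set
\begin{align*}
L_\lambda&=\sum_j\Big[\tfrac12\lambda_j\partial_j^2+\Big(1+2\sum_{j'\ne j}\frac{\lambda_j}{\lambda_j-\lambda_{j'}}\Big)\partial_j\Big],\\
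L_x&=\sum_i\Big[x_i\partial_i^2+\Big(1+\sum_{i'\ne i}\frac{x_i}{x_i-x_{i'}}\Big)\partial_i\Big].
\end{align*}
The radial volume element is $\prod_j\lambda_j\,V(\lambda)^4d\lambda$, so $L_\lambda$ is the radial part of $\Delta_B/8$. The operator $L_x$ is symmetric for $|V(x)|dx$, and the normalized weight, a constant times $\theta^{-k(k+1)/2}e^{-\sum x_i/\theta}$, solves $\partial_\theta=L_x$. Both operators lower the degree of symmetric polynomials.

Let $P=\prod_{i,j}(\lambda_j+x_i)$. The two sides of (\ref{dual}) are therefore $e^{\theta L_\lambda}P$ and $e^{\theta L_x}P$ at $x=0$. With $c_{ij}=(\lambda_j+x_i)^{-1}$, both $L_\lambda P/P$ and $L_xP/P$ equal
\[
\sum_{i,j}c_{ij}+\sum_j\sum_{i<i'}\lambda_jc_{ij}c_{i'j}+2\sum_i\sum_{j<j'}x_ic_{ij}c_{ij'} .
\]
The two operators commute, and (\ref{dual}) follows.

\subsection{Proof of Lemma~\ref{wegner}}

By Hadamard's inequality, $|\det J|\le\frac14\sum_\mu|l^*e_\mu r|^4$. Fix $r$, put $y=e_\mu r$, and let $S$ be the restriction of $M$ to $r^\perp$. This is an $N\times(N-1)$ matrix with unit normal $l$, and
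\[
dS=\det(M'^*M')^2\,dM'\,d[l],\qquad \det(M'^*M')\,|l^*y|^2=\det(S^*P_yS).
\]
Let $T=B^*B$, and let $T^{(r)}$ be its compression to $r^\perp$. Apply (\ref{dual}) with $k=2$ and $\theta=t/N$ to $P_yS$, and use $B^*P_yB\le T$. This gives $\int|l^*y|^4d\nu_q\le(\kappa/\pi)^2I(T)$, where
\[
I(T)=(\kappa/\pi)^{2N-2}\int d[r]\,e^{-\kappa r^*Tr}\,\E\prod_{i=1}^2\det(T^{(r)}+x_i).
\]
If $T$ is singular, then $T=B_0^*B_0$ with $B_0$ of size $(N-1)\times N$. By the adjoint change of variables and (\ref{dual}), $I(T)$ is the total mass of the Gaussian law with mean $B_0$. So $I(T)=1$.

Replacing $T$ by $T+\lambda$ with $\lambda>0$ amounts to restricting the $x$ integral to $x_1,x_2>\lambda$, because $e^{-\kappa\lambda}=(e^{-N\lambda/t})^2$. Hence $I(T)\le1$ for all $T\ge0$. \qed

\section{Proof of Lemma~\ref{mean}}\label{appB}

Put $b=\av{R^2}$ and $\phi(x)=\av{\log(B^*B+x)}-x/t$. By (\ref{seq}), $\Phi=\max_{x\ge0}\phi(x)$ equals $\phi(s)$. Let $T_r=BP_rB^*$. For $h=h(l,r)\ge0$,
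\begin{equation}\label{nu}
\int h\,d\nu_q=\Big(\frac\kappa\pi\Big)^{4N-2}\!\int\! d[r]\,e^{-\kappa|Br|^2}\!\int\! d[l]\,e^{-\kappa l^*T_rl}\,h\;\E\det(M'^*M')^4,
\end{equation}
where $M'$ is Gaussian with mean $B'=P_lBP_r:r^\perp\to l^\perp$. With $\tilde R_r=(T_r+s)^{-1}$, the Schur complement formulas give
\begin{equation}\label{schur}
\begin{gathered}
\det(T_r+s)=(s\,r^*Rr)\det(B^*B+s),\\
\det(B'^*B'+s)=(l^*\tilde R_rl)\det(T_r+s),\qquad
\tilde R_r=\tilde R+\frac{\tilde RBrr^*B^*\tilde R}{s\,r^*Rr}.
\end{gathered}
\end{equation}

\subsection{The Determinant}

The function $N^{-1}\log\det(B'^*B'+x)-x/t$ is concave. Since $B'$ differs from $B$ by bounded rank, its first two derivatives at $s$ are $O(1/N)$ and $-b+O(1/N)$. Its third derivative is $O(1)$ on $[s/2,2s]$. Laplace's method in (\ref{dual}) therefore gives, uniformly in $l$ and $r$,
\begin{equation}\label{lap}
\E\det(M'^*M')^4=\frac{32\pi}3\,\frac{N^5}{t^{10}b^5}\,e^{-4Ns/t}\det(B'^*B'+s)^4\,\big(1+O(N^{-1/2})\big).
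\end{equation}
The constant is the ratio of the Mehta and Laguerre--Selberg integrals:
\[
\frac{\int_{\RR^4}|V|e^{-\sum x_i^2/2}}{\int_{\RR_+^4}|V|e^{-\sum x_i}}=\frac{(2\pi)^2}{\prod_{j=0}^3\Gamma(1+j/2)}=\frac{32\pi}3 .
\]

For unit vectors $x\perp r$ and $y\perp l$, Cramer's rule gives
\[
|x^*Ky|^2\det(M'^*M')=\det(M''^*M''),
\]
where $M''$ is $M'$ with the directions $x$ and $y$ removed. Formula (\ref{lap}) holds for $M''$ and its mean $B''$ as well. By (\ref{schur}) applied to $B'$, we have $\det(B''^*B''+s)\le s^{-1}\det(B'^*B'+s)$. So under $\nu_q$, given $l$ and $r$, the mean of $|x^*Ky|^8$ is $O(1)$. This bounds $U_1$. Summing over an orthonormal basis and using Jensen's inequality bounds $U_2$.

\subsection{The Spherical Integrals}

Let $T\ge0$ with $\|T\|\lesssim1$. Put $S=t(T+s)^{-1}$ and assume $\av S=1+O(1/N)$. We claim that
\begin{equation}\label{sph}
\Big(\frac\kappa\pi\Big)^{2N}\!\int e^{-\kappa x^*Tx}d[x]=\frac1{\pi^2}\sqrt{\frac N{\pi\av{S^2}}}\;\frac{e^{\kappa s}}{\det(T+s)^2}\big(1+O(N^{-1/2})\big).
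\end{equation}
We also claim that the normalized measure has two properties.
\begin{enumerate}
\item[(i)] If $\|Q\|\lesssim1$, then $x^*Qx=\av{QS}+O(N^{-1/2})$ in each fixed $L^p$.
\item[(ii)] If $Y$ is $N\times4$ and $\|Y\|\lesssim1$, then $\sqrt Nx^*Y$ has moments $O(1)$. If $|h|+|\nabla h|\le C(1+|\cdot|)^4$, then
\[
\E h(\sqrt Nx^*Y)=\E h\big(\zeta(Y^*SY)^{1/2}\big)+O(N^{-1/2}).
\]
Here $\zeta$ is a row of four independent isotropic Gaussian quaternions with $\E|\zeta_i|^2=1$.
\end{enumerate}

Let $\xi$ be a column of $G$. The unit vector $x=S^{1/2}\xi/|S^{1/2}\xi|$ has density $(\det S)^{-2}y^{-2N}$ relative to the uniform law, where $y=x^*S^{-1}x=|\xi|^2/\xi^*S\xi$. Hence the measure on the left of (\ref{sph}) is
\[
\frac{(2N)^{2N}e^{-2N}}{\pi^2\,\Gamma(2N)}\,\frac{e^{\kappa s}}{\det(T+s)^2}
\]
times the law of $x$ weighted by $w=(ye^{1-y})^{2N}\le1$.

Uniformly in $y$ we have $w=e^{-N(y-1)^2}+O(N^{-1/2})$. Also $\sqrt N(y-1)=\Xi+O(N^{-1/2})$ in each $L^p$, where $\Xi=\sqrt N\,\xi^*(1-S)\xi$. The variable $\Xi$ is a sum of $N$ independent terms, with mean $O(N^{-1/2})$ and variance $\frac12\av{(1-S)^2}$. The central limit theorem with Lindeberg's error bound gives
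\[
\E w=\av{S^2}^{-1/2}+O(N^{-1/2}).
\]
Stirling's formula now proves (\ref{sph}).

Since $w/\E w\lesssim1$, property (i) and the moment bounds in (ii) follow from their Gaussian versions. Finally, remove from $\xi$ its projection on the span of the columns of $S^{1/2}Y$. This changes $\Xi$ by $O(N^{-1/2})$ in each $L^p$, and makes it independent of $\xi^*S^{1/2}Y$. This proves (ii).

\subsection{The Result}

Insert (\ref{lap}) in (\ref{nu}). Apply (\ref{sph}) first with $T=T_r$, and then with $T=B^*B$. In both cases $\av S=1+O(1/N)$ and $\av{S^2}=t^2b+O(1/N)$. By (\ref{schur}) the exponential factors cancel, and
\[
\int h\,d\nu_q=\frac{8N^4}{3\pi^2t^{10}b^6}\;\E\big[(s\,r^*Rr)^2(l^*\tilde R_rl)^4h\big]\,\big(1+O(N^{-1/2})\big).
\]
The expectation is over the two normalized spherical measures. By (i), both $r^*Rr$ and $l^*\tilde R_rl$ equal $tb+O(N^{-1/2})$. So $\nu_q$ has mass
\begin{equation}\label{mass}
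\frac{8N^4s^2}{3\pi^2t^4}\big(1+O(N^{-1/2})\big).
\end{equation}
The moments of $U_0$ are bounded by (ii).

Apply (ii) to $l$, with $Y=(e_0r,\dots,e_3r)$. By (\ref{schur}) and (i),
\[
t\,r^*\bar e_\mu\tilde R_re_\nu r=\Gamma_{\mu\nu}+O(N^{-1/2}),\qquad\Gamma=\frac{t^2}s\,g^{A,t}.
\]
The matrix $\Gamma$ is real and $\gtrsim1$, so the square roots also differ by $O(N^{-1/2})$. Thus $\sqrt NJ$ may be replaced by $\frac12\mathcal Z\,\Gamma^{1/2}$, where $\mathcal Z$ is a standard real Gaussian $4\times4$ matrix. Since $\E|\det\mathcal Z|=3$, the mean of $|D|$ is $\frac3{16}\sqrt{\det\Gamma}+O(N^{-1/2})$. Multiplying by (\ref{mass}) and by $N^{-4}$ gives $\rho=\rho^{A,t}+O(N^{-1/2})$. \qed

\section{Proof of Lemma~\ref{angle}}\label{appC}

The hypotheses are invariant under taking adjoints, so we may work with approximate kernels of $M=M_q$ and $\hat M=M_{\hat q}=M-h$, where $h=\hat q-q$. Hats mark quantities at $\hat q$. Let $\eta=\Lambda^{-C_0}$; the implied constants below do not depend on $C_0$. It suffices to treat $\delta=\eta^5$.

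Suppose that $\|G\|\le3$, and that there are unit vectors with $|Mx_0|\le\delta$, $|\hat M\hat x|\le\delta$ and $|x_0^*\hat x|>1/\Lambda$. After a change of phase, $\hat x=x_0\cos\vartheta+y_0\sin\vartheta$, where $y_0\perp x_0$ is a unit vector and $0\le\vartheta<\pi/2$. Then
\[
|\hat My_0\sin\vartheta-hx_0\cos\vartheta|\le2\delta,
\]
which forces $\sin\vartheta\gtrsim1$. So for some real $\alpha$ in a fixed $\delta$-net of $[\Lambda^{-1},\Lambda^C]$,
\begin{equation}\label{chain}
|Mx_0|\le\delta,\qquad|\hat My_0-\alpha hx_0|\lesssim\delta .
\end{equation}

Fix $\alpha$. Let $\varphi_\theta(x)=(2N/\pi\theta)^{2N}e^{-2N|x|^2/\theta}$ on $\HH^N$, and define
\[
\mathcal V=\iint\varphi_{\eta^8/2}(Mx)\,\varphi_{\eta^4/2}(\hat My-\alpha hx)\,dx\,dy .
\]
The integral is over pairs $(x,y)$ whose Gram matrix is entrywise within $3\eta$ of the identity. We show that (\ref{chain}) makes $\mathcal V$ exponentially larger than its mean.

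\emph{Lower bound.} For any vector $z$ and radius $d>0$,
\begin{equation}\label{vol}
\int_{|x|\le d}\varphi_\theta(Mx+z)\,dx\ge\tfrac12e^{-2N|z|^2/\theta}\det(M^*M+2\theta/d^2)^{-2}.
\end{equation}
Indeed, symmetrizing in $x$ reduces this to $z=0$. Next insert the factor $e^{-4N|x|^2/d^2}\le1$. The resulting Gaussian measure has total mass $\det(M^*M+2\theta/d^2)^{-2}$, and under its normalization the mean of $|x|^2$ is at most $d^2/2$. Markov's inequality gives (\ref{vol}).

Integrate over $|y-y_0|\le\eta$, and then over $|x-x_0|\le\eta^3$. If (\ref{chain}) holds, this gives
\begin{equation}\label{low}
\mathcal V\ge e^{-O(N\eta)}\det(M^*M+\eta^2)^{-2}\det(\hat M^*\hat M+\eta^2)^{-2}.
\end{equation}

\emph{The determinants.} Apply (\ref{dual}) with $k=1$ to $M+\sqrt\eta\,G'$, where $G'$ is an independent Ginibre matrix. Do this first conditionally on $M$, and then unconditionally. The result is
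\[
\E\det(M^*M+\eta^2)\le e^{N\eta}\int_0^\infty\frac N{t+\eta}\,e^{-Nx/(t+\eta)}\det(B^*B+x)\,dx\le e^{N\Phi+O(N\eta)} .
\]
We used $\phi\le\Phi$, and $\phi'(x)\le-3/4t$ for $x\ge4t$. So with probability at least $1-e^{-N\eta}$,
\begin{equation}\label{detb}
\det(M^*M+\eta^2)\le e^{N\Phi+O(N\eta)} .
\end{equation}
The same holds for $\hat M$ and $\hat\Phi$.

\emph{The mean.} The expectation of the integrand of $\mathcal V$ is a Gaussian density evaluated at $(Bx,\hat By-\alpha hx)$. Its $N$ rows are independent, with $2\times2$ covariance $(t/N)(1+O(\eta))$. It is therefore at most
\[
e^{O(N\eta)}\varphi_t(Bx)\,\varphi_t(\hat By-\alpha hx).
\]
Insert the factor $e^{-\kappa s(|x|^2-1)-\kappa\hat s(|y|^2-1)}$, at a further cost $e^{O(N\eta)}$. Now use
\[
\int\varphi_t(\hat By-z)\,e^{-\kappa\hat s(|y|^2-1)}dy=\exp\big(-2N\hat\Phi-\kappa\hat s\,z^*(\hat B\hat B^*+\hat s)^{-1}z\big),
\]
and the same formula at $q$ with $z=0$. Since $|\alpha hx|\gtrsim1$ on the domain of integration,
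\[
\E\mathcal V\le\exp\big(-2N\Phi-2N\hat\Phi-c_0N+O(N\eta)\big),\qquad c_0\gtrsim1 .
\]

Choose $C_0$ so large that the terms $O(\eta)$ add up to at most $c_0/2$. By (\ref{low}) and Markov's inequality, the probability that (\ref{chain}) and both bounds (\ref{detb}) hold is at most $e^{-c_0N/2}$. A union bound over $\alpha$ finishes the proof. \qed

\section{The Addition Law}\label{appD}

Fix a unit quaternion $e$. For $\lambda\in\{0,\eta^5\}$, let $\GG^\lambda$ be defined as $\GG$, but with the upper right block $M$ replaced by $M+\lambda e$. The matrix being inverted has hermitian part at least $\eta/2$. So $\|\GG^\lambda\|\le2/\eta$ and $\av{\GG^\lambda_{11}}=\av{\GG^\lambda_{22}}\ge0$. A dot will denote the difference quotient between the two values of $\lambda$. For $e=e_\nu$ the resolvent identity gives
\begin{equation}\label{dq}
g_{\mu\nu}=-\av{\bar e_\mu\dot\GG_{12}}+O(\eta^2).
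\end{equation}

Let $X=A+\sqrt t\,W$ with $W=\alpha G+\beta G^*$, where $\alpha^2+\beta^2=1$ and $2\alpha\beta=\tau$. For a fixed matrix $Q$ we have $\E GQG^*=\E G^*QG=\av Q$ and $\E GQG=-Q^*/2N$. Integrate by parts in the equation $(\GG^\lambda)^{-1}\GG^\lambda=1$. The normalized traces that appear have variance at most $C\eta^{-2}/N$, as in Lemma~\ref{conc}. Replacing them by their means gives, in operator norm,
\begin{equation}\label{dyson}
\E\GG^\lambda=\begin{pmatrix}\omega&B+\lambda e-t\tau\,\E\av{\GG^\lambda_{21}}\\-B^*-t\tau\,\E\av{\GG^\lambda_{12}}&\omega\end{pmatrix}^{-1}+O(\eta^{-3}N^{-1/2}),
\end{equation}
where $\omega=\eta+t\,\E\av{\GG^\lambda_{11}}$. The matrix on the right again has hermitian part at least $\eta/2$. For $N\ge\eta^{-C}$ the error is at most $\eta^7$.

The scalar parameters in (\ref{dyson}) change by $O(\eta^3)$ between the two values of $\lambda$. Once $\omega\gtrsim1$, difference quotients may therefore be computed by linearization, with error $O(\eta)$.

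\subsection{Proof of Lemma~\ref{add}}

Here $\tau=0$. Take $e=e_\nu$, and put $x=\omega^2$ and $B_\lambda=B+\lambda e_\nu$. Up to errors of size $\eta^7$, equation (\ref{dyson}) says that
\begin{equation}\label{sc}
\omega\big(1-t\av{(x+B^*B_\lambda)^{-1}}\big)=\eta,\qquad-\E\GG^\lambda_{12}=B_\lambda(x+B^*B_\lambda)^{-1}.
\end{equation}
At $\lambda=0$ the first equation forces $x>s$. Also $\omega\ge t\,\E v$. So $\omega\gtrsim1$ under either hypothesis.

The function $x\mapsto1/\av{(x+B^*B)^{-1}}$ has derivative at least one. Its value at $\omega^2$ is $t+O(\eta)$. Hence $s=\omega^2+O(\eta)$, which proves the first two claims.

Linearizing the first equation of (\ref{sc}) gives
\[
\dot x=-\av{\bar e_\nu BR^2}/\av{R^2}+O(\eta).
\]
Since $1-BRB^*=s\tilde R$, the second gives
\[
-\E\dot\GG_{12}=s\tilde Re_\nu R-\dot xBR^2+O(\eta).
\]
Together with (\ref{dq}) this is (\ref{metric}). \qed

\subsection{Proof of (\ref{ell})}

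By approximation we may take $f\in C^1$. By Theorem~\ref{main} and Lemma~\ref{conc}, it suffices to find $\E v$ and $\E g$ for Gaussian entries, uniformly on compact subsets of $s_\tau>0$.

Take $A=0$ and $t=1$. The matrix inverted in (\ref{dyson}) has scalar blocks; call the off-diagonal ones $p$ and $-\bar p'$. With $Q=\omega^2+\bar p'p$, and up to errors of size $\eta^7$,
\begin{gather*}
\omega(1-\re Q^{-1})=\eta,\qquad -\E\GG^\lambda_{12}=pQ^{-1},\\
p=-q+\lambda e-\tau\re(Q^{-1}\bar p'),\qquad p'=-q-\tau\re(pQ^{-1}).
\end{gather*}
At $\lambda=0$ we have $p'=p$, and the first equation forces $Q>1$. The function $Q/(Q+\tau)^2$ decreases on $[1,\infty)$, so $|p|^2/Q\le1-s_\tau+o(1)$. Thus $\omega$ is bounded below, and $Q\to1$ as $\eta\to0$. In the limit $\E v=\omega=\sqrt{s_\tau}$ and $p=x+yn$, where $x=-q_0/(1+\tau)$, $y=|\vec q\,|$, and $n$ is an imaginary unit.

In the linearized equations, $\re\dot Q=0$ determines $\dot\omega$, and $\E g$ maps $e$ to $\dot p-p\dot Q$. Put $\Theta=1-\tau+2\tau y^2>0$. The remaining unknowns $a=\re\dot p$ and $b=\dot p'$ satisfy a linear system with determinant $(1+\tau)\Theta\neq0$.

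If $e$ is orthogonal to $1$ and $n$, then $a=b=0$ and $\dot Q=\bar pe$. So $e$ is an eigenvector with eigenvalue $s_\tau$.

If $e=\xi_0+\xi_1n$, then $\dot Q=cn$, where
\[
c=x\xi_1-(a-b)y,\qquad a=\xi_0-\tau(b-cy),\qquad b=-\tau(a+cy).
\]
The image of $e$ is $(a+cy)+(\xi_1-cx)n$. Solving the system, the limiting metric in the basis $1,n$ is
\[
\frac1\Theta\begin{pmatrix}(1-y^2)/(1+\tau)&xy\\xy&\Theta-(1-\tau)x^2\end{pmatrix}.
\]
Its determinant is $s_\tau/((1+\tau)\Theta)$. Hence $\det\E g\to s_\tau^3/((1+\tau)\Theta)$. \qed

\section{Proof of (\ref{ball})}\label{appE}

Let $\delta=N^{-b}$ with $b$ small, and $\Lambda=\delta^{-2}$. For $f\in C^1$, Theorem~\ref{alg} applies to $f$ times a cutoff that equals one on $|q|\le1-2\delta$ and vanishes for $|q|\ge1-\delta$.

For the shell $||q|-1|\le2\delta$, use Lemma~\ref{heat} with $\theta=\delta^{1/3}$. By Lemma~\ref{wegner}, the matrix $Y+\sqrt\theta\,G$ has on average at most $CN^2\delta^{1/3}$ left eigenvalues there.

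It remains to show that, with probability tending to one, there are none in $|q|\ge1+\delta$. Approximation then extends (\ref{ball}) to bounded continuous $f$.

First let $M=G-q$ with $1+\delta\le|q|\le4$, and take $\eta$ as in Appendix~\ref{appC}. Bound (\ref{detb}) holds with $\Phi=\max_{x\ge0}\phi=\log|q|^2$. If also $\sigma\le\eta^5$, then by (\ref{vol})
\[
\int_{||x|-1|\le\eta}\varphi_{\eta^8/2}(Mx)\,dx\ge e^{-2N\log|q|^2-O(N\eta)} .
\]
The mean of this integral is at most $e^{-2N(|q|^2-1)+O(N\eta)}$, by the calculation of Appendix~\ref{appC} with $1-|q|^2$ in place of $s$. Since $|q|^2-1-\log|q|^2\gtrsim1$, we get $\sigma\ge\Lambda^{-C}$ with probability at least $1-e^{-\sqrt N}$.

To pass to $W$ we use the theorem of Brailovskaya and van Handel on spectrum universality with unbounded summands \cite{BvH}. Let $S=S_0+\sum_iS_i$ be a hermitian $d\times d$ matrix, with $S_0$ deterministic and the $S_i$ independent, centred and hermitian. Put
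\begin{gather*}
\varsigma^2=\|\E(S-S_0)^2\|,\qquad\varsigma_*^2=\sup_{|x|=|y|=1}\E|x^*(S-S_0)y|^2,\\
\bar m^2=\E\max_i\|S_i\|^2 .
\end{gather*}
Let $m\ge\sqrt{\bar m\varsigma}+\sqrt2\,\bar m$ and $u\ge0$. Consider the event that $\max_i\|S_i\|\le m$ and that the spectrum of $S$ is at Hausdorff distance more than
\[
C\big(\varsigma_*u^{1/2}+m^{1/3}\varsigma^{2/3}u^{2/3}+mu\big)
\]
from that of the Gaussian matrix with the same mean and covariance. The theorem states that this event has probability at most $de^{-u}$.

Apply it to the hermitian dilation of the complex form of $W-q$. Here $d=4N$, $\varsigma=1$, $\varsigma_*\le CN^{-1/2}$, and $\bar m\le N^{-0.45}$ for large $N$. Take $m=N^{-1/5}$ and $u=\log^2N$, and let $q$ run over an $N^{-1}$-net of $|q|\le4$. With probability tending to one, the extreme singular values of $W-q$ and $G-q$ differ by at most $N^{-1/16}$ on the whole net.

For small $b$ we have $N^{-1/16}\ll\Lambda^{-C}$. Hence $\|W\|<4$, and $W-q$ is invertible for $1+\delta\le|q|\le4$. \qed

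\begin{thebibliography}{99}
\bibitem{JN} A. Jarosz and M. A. Nowak, \emph{A novel approach to non-hermitian random matrix models}, arXiv:math-ph/0402057.
\bibitem{Brown} L. G. Brown, in \emph{Geometric Methods in Operator Algebras}, Longman, Harlow (1986), 1--35.
\bibitem{JNPZ} R. A. Janik, M. A. Nowak, G. Papp and I. Zahed, Nucl. Phys. \textbf{B501} (1997) 603.
\bibitem{FZ} J. Feinberg and A. Zee, Nucl. Phys. \textbf{B504} (1997) 579.
\bibitem{Bai} Z. D. Bai, Ann. Probab. \textbf{25} (1997) 494.
\bibitem{TV} T. Tao and V. Vu, with an appendix by M. Krishnapur, Ann. Probab. \textbf{38} (2010) 2023.
\bibitem{Sniady} P. \'Sniady, J. Funct. Anal. \textbf{193} (2002) 291.
\bibitem{Wood} R. M. W. Wood, Bull. London Math. Soc. \textbf{17} (1985) 137.
\bibitem{Zhang} F. Zhang, Linear Algebra Appl. \textbf{251} (1997) 21.
\bibitem{MP} E. Mac\'{\i}as-Virg\'os and M. J. Pereira-S\'aez, \emph{A topological approach to left eigenvalues of quaternionic matrices}, arXiv:1210.3009.
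\bibitem{HS} L. Huang and W. So, Linear Algebra Appl. \textbf{323} (2001) 105.
\bibitem{Sebek} M. Sebek, \emph{Computing left eigenvalues of quaternion matrices}, arXiv:2603.00018.
\bibitem{EKS} A. Edelman, E. Kostlan and M. Shub, J. Amer. Math. Soc. \textbf{7} (1994) 247.
\bibitem{Tarn} W. Tarnowski, \emph{Real spectra of large real asymmetric random matrices}, arXiv:2104.02584.
\bibitem{Fy} Y. V. Fyodorov, \emph{Kac--Rice inspired approach to non-Hermitian random matrices}, arXiv:2506.21058.
\bibitem{MO} A. Maltsev and M. Osman, \emph{Bulk universality for complex non-Hermitian matrices with independent and identically distributed entries}, arXiv:2310.11429.
\bibitem{FR} P. J. Forrester and E. M. Rains, J. Phys. A \textbf{42} (2009) 385205.
\bibitem{LZ} D.-Z. Liu and L. Zhang, \emph{Phase transition of eigenvalues in deformed Ginibre ensembles}, arXiv:2204.13171.
\bibitem{CES} G. Cipolloni, L. Erd\H os and D. Schr\"oder, Comm. Pure Appl. Math. \textbf{76} (2023) 946.
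\bibitem{BKS} I. Benjamini, G. Kalai and O. Schramm, Publ. Math. IH\'ES \textbf{90} (1999) 5.
\bibitem{EPRSY} L. Erd\H os, S. P\'ech\'e, J. A. Ram\'{\i}rez, B. Schlein and H.-T. Yau, Comm. Pure Appl. Math. \textbf{63} (2010) 895.
\bibitem{BCC} C. Bordenave, P. Caputo and D. Chafa\"{\i}, Comm. Pure Appl. Math. \textbf{67} (2014) 621.
\bibitem{Zhong} P. Zhong, \emph{Brown measure of the sum of an elliptic operator and a free random variable in a finite von Neumann algebra}, arXiv:2108.09844.
\bibitem{JNNPZ} R. A. Janik, W. N\"orenberg, M. A. Nowak, G. Papp and I. Zahed, Phys. Rev. E \textbf{60} (1999) 2699.
\bibitem{BvH} T. Brailovskaya and R. van Handel, \emph{Universality and sharp matrix concentration inequalities}, Geom. Funct. Anal. \textbf{34} (2024) 1734; arXiv:2201.05142.
\end{thebibliography}
\end{document}
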